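# UNIVERSALITY OF BEST RESPONSE DYNAMICS IN QUASICONCAVE–QUASICONVEX ZERO–SUM GAMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that every smooth flow without rest points on a closed manifold occurs, up to a constant change of speed, as an attractor of the best response dynamics of a smooth, strictly quasiconcave–quasiconvex zero-sum game. The attractor avoids the saddle point. It can be made to capture all but an arbitrarily small fraction of the initial conditions, both in continuous time and for fictitious play. Cycles occur in every pair of positive dimensions other than $(1,1)$. A modified rule, which selects the belief to be revised, converges in all continuous quasiconcave–quasiconvex games with unique best responses on compact convex subsets of Euclidean spaces.

*2020 Mathematics Subject Classification.* Primary: 91A26, 91A05; Secondary: 37C70, 49J35.

*Key words and phrases.* Best response dynamics, fictitious play, Sion's minmax theorem, quasiconcavity, attractor.

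## 1. Introduction.

Two classical facts about finite zero-sum games are the minmax theorem and the convergence of Brown's fictitious play [7], proved by Robinson [15]. In continuous time fictitious play becomes the best response dynamics, whose convergence follows from the decay of the duality gap ([10], [11]). Hofbauer and Sorin [12] carried this argument over to continuous concave–convex payoffs and derived both facts from it. They also recall that a value exists as soon as the payoff is quasiconcave–quasiconvex, by Sion's theorem [17]. This larger class is a natural one for the dynamics. An increasing transformation of the payoff preserves best responses, saddle points and quasiconcavity, but it does not preserve concavity. One is thus led to ask how strongly the hypotheses of the minmax theorem constrain the best response dynamics.

We prove that, for the flows carried by invariant closed manifolds away from the saddle point, the only constraint up to a change of speed is the absence of rest points. Periodic, quasiperiodic and chaotic attractors all occur in smooth, strictly quasiconcave–quasiconvex games, and fictitious play is drawn to them. We also determine the dimensions in which convergence can fail, and give an explicit $3\times3$ example. Finally, when best responses are unique, a purely ordinal modification of the dynamics restores convergence and yields a dynamical proof of the minmax theorem for these games.

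## 2. The main results.

Let $X\subset\mathbb R^m$ and $Y\subset\mathbb R^n$, with $m,n\ge1$, be convex bodies, that is, compact convex sets with nonempty interior. Let $U:X\times Y\to\mathbb R$ be continuous, quasiconcave in $x$ and quasiconvex in $y$. Player 1 maximizes and player 2 minimizes. Put

$$A(y)=\max_{x\in X}U(x,y),\qquad B(x)=\min_{y\in Y}U(x,y),\qquad V(x,y)=A(y)-B(x).\tag{1}$$

The gap $V$ is nonnegative and vanishes exactly at the saddle points. Write $\mathrm{BR}_1(y)$ and $\mathrm{BR}_2(x)$ for the sets of optimizers in (1). The *best response dynamics* is

$$\dot x\in \mathrm{BR}_1(y)-x,\qquad \dot y\in \mathrm{BR}_2(x)-y,\tag{2}$$

and *fictitious play* is the recursion, for $k\ge1$,

$$x_{k+1}-x_k\in\tfrac1{k+1}\big(\mathrm{BR}_1(y_k)-x_k\big),\qquad y_{k+1}-y_k\in\tfrac1{k+1}\big(\mathrm{BR}_2(x_k)-y_k\big).\tag{3}$$

Smooth means $C^\infty$. Call the game *regular* if $U$ is smooth near $X\times Y$ and, at every point of $X\times Y$, the Hessian $U_{xx}$ is negative definite on $(\nabla_xU)^\perp$ and $U_{yy}$ is positive definite on $(\nabla_yU)^\perp$. By compactness, $-e^{-kU}$ is then strongly concave in $x$ and $e^{kU}$ is strongly convex in $y$, for large $k$. A regular game is therefore strictly quasiconcave–quasiconvex. Its best responses are single valued and Lipschitz, and its saddle point is unique. Regularity is preserved when $U$ is composed with a smooth function with positive derivative.

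An *attractor* is a nonempty, compact, invariant and asymptotically stable set. Let $S$ be the unit sphere of $\mathbb R^m$.

**Theorem A.** *Let $m\ge2$, let $v$ be a smooth vector field on $S$, and let $Z\subset S$ be an attractor of $v$ containing no rest point. Let $X\subset\mathbb R^m$ be a convex body and $0<\delta<1$. After replacing $X$ by an affine image containing $S$ in its interior, there are $\varepsilon>0$ and a regular game $U$ on $X\times X$ with the following properties.*

*(i) The set $\Lambda=\{(z,z):z\in Z\}$ is an attractor of (2), on which (2) reads $\dot z=\varepsilon v(z)$.*

*(ii) There is a set $\Omega\subset X\times X$, of relative volume at least $1-\delta$, such that all solutions of (2) and of (3) starting in $\Omega$ converge to $\Lambda$.*

*(iii) The saddle point is $(0,0)$ and the value is $0$. Moreover $|U|<1$, while $V\ge2-\delta$ on $\Lambda$.*

The case $Z=S$ is allowed. If $Z$ lies in an open hemisphere, the saddle point is not even in the convex hull of $\Lambda$, so further averaging of the trajectories does not help.

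**Corollary.** *A smooth flow on a closed manifold is smoothly conjugate, up to a constant change of speed, to the best response dynamics of a regular game on an attractor avoiding the saddle point if and only if it has no rest point.*

This covers, for instance, irrational flows on tori and all Anosov flows. The next result settles the role of the dimension.

**Theorem B.** *Let $X\subset\mathbb R^m$ and $Y\subset\mathbb R^n$ be convex bodies. If $m=n=1$, then in every regular game all solutions of (2) converge to the saddle point. Otherwise there is a regular game on $X\times Y$ for which (2) has a nonconstant periodic solution.*

Suppose now only that $U$ is continuous and quasiconcave–quasiconvex, with single valued best responses $\alpha=\mathrm{BR}_1(y)$ and $\beta=\mathrm{BR}_2(x)$. Consider

$$\dot x=\lambda(\alpha-x),\quad \dot y=(1-\lambda)(\beta-y),\qquad
\lambda\in\begin{cases}\{1\}&\text{if }U(\alpha,\beta)>U(x,y),\\ [0,1]&\text{if }U(\alpha,\beta)=U(x,y),\\ \{0\}&\text{if }U(\alpha,\beta)<U(x,y).\end{cases}\tag{4}$$

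Here $y$ is the belief of player 1 and $x$ that of player 2. A belief is revised by the player who does worse at the current actions than at the pair of beliefs.

**Theorem C.** *Under these assumptions (4) has a solution from every initial point. Along every solution $A$ is nonincreasing and $B$ is nondecreasing, and $V\to0$ uniformly over all solutions. In particular the game has a value, and its unique saddle point is a uniform global attractor of (4).*

A discrete version is given in Proposition 8. We make no claim about (4) when best responses are not unique.

For concave–convex $U$, it is shown in [12] that $\dot V\le-V$ along (2). Barron, Goebel and Jensen [4] studied extensions to payoffs that are not concave–convex. Theorems A and B show that smoothness and strict quasiconcavity–quasiconvexity cannot suffice for such an extension. Cycles in nonzero-sum games go back to Shapley [16]. The recent paper [8] constructs attracting periodic orbits in concave games, including strongly monotone ones, often by choosing the responses first and the utilities afterwards, as we do. (We have not had access to the full texts of [4] and [8].) Fictitious play without expected utility is studied in [14] for two-action games. Theorem B may be contrasted with the convergence in nondegenerate $2\times n$ bimatrix games [5]. Universality results are known for competitive systems [18] and for the replicator dynamics of general matrix games [2]. We know of no earlier one for (2) in quasiconcave–quasiconvex zero-sum games. The comparison used in (4) is reminiscent of the "win or learn fast" principle [6].

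The mechanism behind Theorem A is as follows. Put $u=U(\alpha,\beta)$. Concavity and convexity give $\dot A\le u-A$ and $\dot B\ge u-B$, and $u$ cancels in the difference. In a regular game only the signs survive: away from the saddle point, at least one of $A$ and $-B$ is decreasing. Section 3 shows that a weighted form of this property is enough to construct a game, and that flows without rest points admit two such functions. Theorems A and B are proved in Section 4, except for the assertion on (3), which is proved in Section 6. Theorem C is proved in Section 5.

## 3. Games with prescribed best responses.

### 3.1. An extension lemma.

The payoff will be defined implicitly by $G(x,y,U(x,y))=0$, where $G$ is concave–convex at each level. Condition (5) below is a version, level by level, of the interpolation inequality for saddle functions in [13]. It is in the spirit of Afriat's construction of utilities [1]. The final smoothing is a standard device, compare [9]. We write $p=(x,y,c)$ and $p'=(x',y',c')$.

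**Lemma 1.** *Let $\Gamma\subset\mathbb R^m\times\mathbb R^n\times\mathbb R$ be compact and nonempty, and let $P$ be smooth near $\Gamma$. Suppose that on $\Gamma$ one has $P=0$, $P_{xx}\prec0\prec P_{yy}$ and $P_c<0$, and that*

$$P_y(p')\cdot(y-y')<P_x(p)\cdot(x'-x)\qquad\text{for all distinct }p,p'\in\Gamma\text{ with }c'\ge c.\tag{5}$$

*Then there is a smooth function $G$ on the whole space, equal to $P$ near $\Gamma$, with $G_{xx}\prec0\prec G_{yy}$ everywhere and $\sup G_c<0$.*

*Proof.* For $0<\tau<M$ put $\omega(t)=\min(\tau t,Mt)$ and

$$E(p,p')=P(p')+P_y(p')\cdot(y-y')+\omega(c'-c)-P(p)-P_x(p)\cdot(x'-x).$$

We first find $\tau$, $M$, $\sigma>0$ and a compact neighborhood $W$ of $\Gamma$ such that

$$E(p,p')\le-\sigma\big(|x-x'|^2+|y-y'|^2\big)\qquad\text{on }W\times W.\tag{6}$$

Choose positive $r,\sigma_0,\tau_0,M_0$ such that, within distance $2r$ of $\Gamma$,

$$P_{xx}\preceq-2\sigma_0I,\qquad P_{yy}\succeq2\sigma_0I,\qquad -M_0\le P_c\le-\tau_0 .$$

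Let $\tau\le\tau_0$ and $M\ge M_0$. If $p$ is within $r$ of $\Gamma$ and $|p-p'|\le r$, then

$$\begin{aligned}
P(p')+P_y(p')\cdot(y-y')&\le P(x',y,c')-\sigma_0|y-y'|^2,\\
P(x',y,c')+\omega(c'-c)&\le P(x',y,c),\\
P(x',y,c)&\le P(p)+P_x(p)\cdot(x'-x)-\sigma_0|x-x'|^2 .
\end{aligned}$$

Adding these gives (6) for such pairs, with any $\sigma\le\sigma_0$.

Next consider the compact set of pairs in $\Gamma\times\Gamma$ with $|p-p'|\ge r$. By (5) there is $t_0>0$ such that, on this set, $E-\omega(c'-c)\le-t_0$ whenever $c'-c\ge-t_0$. Taking $\tau$ small and $M$ large makes $E$ negative on the whole set. By continuity, $E$ is negative on all pairs in $W\times W$ with $|p-p'|\ge r$, if $W$ is small enough. Decreasing $\sigma$ gives (6).

For $Q=P+\sigma|x|^2-\sigma|y|^2$, inequality (6) reads

$$Q(p')+Q_y(p')\cdot(y-y')+\omega(c'-c)\le Q(p)+Q_x(p)\cdot(x'-x).\tag{7}$$

Let $M'=\max_W|Q_x|$ and define, on the whole space,

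$$\widetilde Q(p)=\sup_\rho\Big\{\int\big[Q(p')+Q_y(p')\cdot(y-y')+\omega(c'-c)\big]\,d\rho(p')-M'\Big|x-\int x'\,d\rho(p')\Big|\Big\},$$

where $\rho$ ranges over the probability measures on $W$. This function is finite and Lipschitz. It is convex in $y$, as a supremum of affine functions. It is concave in $x$, because the expression in braces is jointly concave in $(x,\rho)$. Also $\widetilde Q+\tau c$ is nonincreasing in $c$. For $p\in W$, integrating (7) gives $\widetilde Q(p)\le Q(p)$, and the Dirac mass at $p$ gives equality.

Thus $G_0=\widetilde Q-\sigma|x|^2+\sigma|y|^2$ equals $P$ on $W$. Let $G_t$ be its convolution with a nonnegative mollifier of radius $t$. Then

$$(G_t)_{xx}\preceq-2\sigma I,\qquad (G_t)_{yy}\succeq2\sigma I,\qquad (G_t)_c\le-\tau.$$

Take a smooth cutoff $\zeta$, supported in the interior of $W$ and equal to $1$ near $\Gamma$. Since $\zeta(P-G_t)\to0$ in $C^2$ as $t\to0$, the function $G=G_t+\zeta(P-G_t)$ has the required properties for small $t$. □

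### 3.2. A weighted Lyapunov inequality.

By a *convex family* on a Euclidean space we mean a smooth function $\Psi(z,c)$ with $\Psi_{zz}\succ0$ and $\Psi_c<0$, such that for each $z$ the equation $\Psi(z,c)=0$ has a solution $c$. We call this solution the *level* of $z$, and the gradient $\Psi_z$ evaluated there the *normal* at $z$. Both depend smoothly on $z$. The normal is a positive multiple of the gradient of the level.

**Proposition 2.** *Let $f:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^m\to\mathbb R^n$ be smooth, and let $K_1\subset\mathbb R^n$, $K_2\subset\mathbb R^m$ be compact and nonempty. Let $\Psi_1,\Psi_2$ be convex families on $\mathbb R^n,\mathbb R^m$, with levels $A_1,A_2$ and normals $\ell_1,\ell_2$. Assume that $A_i>0$ on $K_i$ and*

$$\ell_1(y)\cdot\big(g(x)-y\big)+\ell_2(x)\cdot\big(f(y)-x\big)<0\qquad(y\in K_1,\ x\in K_2).\tag{8}$$

*Then there is a smooth $U$ on $\mathbb R^m\times\mathbb R^n$, regular on every product of convex bodies, such that:*

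* *for $y$ near $K_1$, $U(\cdot,y)$ has the unique maximizer $f(y)$, with maximum $A_1(y)$;*
* *for $x$ near $K_2$, $U(x,\cdot)$ has the unique minimizer $g(x)$, with minimum $-A_2(x)$.*

*If also $\Psi_i(0,0)<0$ for $i=1,2$, one can require $(0,0)$ to be a saddle point, with $U(0,0)=0$.*

*Proof.* Consider the disjoint compact sets

$$\Gamma^+=\{(f(y),y,A_1(y)):y\in K_1\},\qquad \Gamma^-=\{(x,g(x),-A_2(x)):x\in K_2\}.$$

Define

$$P=\Psi_1(y,c)-\eta|x-f(y)|^2\ \text{ near }\Gamma^+,\qquad P=-\Psi_2(x,-c)+\eta|y-g(x)|^2\ \text{ near }\Gamma^- .$$

For small $\eta>0$ the pointwise conditions of Lemma 1 hold. The gradient $(P_x,P_y)$ equals $(0,\ell_1(y))$ on $\Gamma^+$ and $(-\ell_2(x),0)$ on $\Gamma^-$.

We check (5). For distinct $p,p'\in\Gamma^+$ with $c'\ge c$, strict convexity gives

$$\ell_1(y')\cdot(y-y')<\Psi_1(y,c')\le\Psi_1(y,c)=0 .$$

The case $p,p'\in\Gamma^-$ is symmetric. The remaining case, $p'\in\Gamma^+$ and $p\in\Gamma^-$, is (8).

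For the last assertion add the point $(0,0,0)$ to $\Gamma$, with $P=|y|^2-|x|^2-c$ near it. The new instances of (5) say that $\ell_i(z)\cdot(-z)<0$ on $K_i$. They hold because $\ell_i(z)\cdot(-z)\le\Psi_i(0,A_i(z))<\Psi_i(0,0)<0$.

Let $G$ be given by Lemma 1. The equation $G(x,y,U)=0$ defines a smooth function $U$. If $e\ne0$ and $\nabla_xU\cdot e=0$, differentiating twice gives $U_{xx}(e,e)=G_{xx}(e,e)/|G_c|<0$. The same computation in $y$ shows that $U$ is regular.

For $y$ near $K_1$, the strictly concave function $G(\cdot,y,A_1(y))$ vanishes together with its gradient at $f(y)$, so it is negative elsewhere. Hence $U(x,y)\le A_1(y)$, with equality only at $x=f(y)$. The assertions for player 2 and for $(0,0)$ follow in the same way. □

### 3.3. Flows without rest points.

We write $va$ for the derivative of a function $a$ along a vector field $v$.

**Lemma 3.** *Let $v$ be a smooth vector field on $S$, and let $\mathcal N\subset S$ be compact, forward invariant and free of rest points. There are smooth functions $a_1,a_2>0$ and $\lambda_1,\lambda_2\ge1$ on $S$ such that*

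$$\lambda_1\,va_1+\lambda_2\,va_2<0\qquad\text{on }\mathcal N.\tag{9}$$

*Proof.* Let $\mathcal P$ be the space of polynomials of degree at most $m$ on $\mathbb R^m$. If $v(z)\neq0$, the linear map

$$\mathcal P\to\mathbb R^m,\qquad a\mapsto(va,v^2a,\dots,v^ma)(z)$$

is onto. Indeed, the polynomials $y\mapsto(v(z)\cdot(y-z))^j$, $1\le j\le m$, give a triangular matrix with nonzero diagonal. The kernels therefore form a vector bundle over $\{v\ne0\}$ of total dimension $\dim\mathcal P-1$. Its projection to $\mathcal P$ has measure zero. Choose $a_1$ outside this projection. Then $a_1$ is constant on no orbit in $\mathcal N$.

Every forward orbit $t\mapsto z_t$ in $\mathcal N$ meets the open set $O=\{va_1<0\}$. Otherwise $a_1$ would be nondecreasing along it, and so constant on its limit set. Take a smooth $\phi\ge0$ that is positive exactly on $O$. By compactness, after scaling $\phi$, there is $T>0$ with $\frac1T\int_0^T\phi(z_t)\,dt\ge1$ for all $z\in\mathcal N$. Put

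$$a_2(z)=-\int_0^T(1-t/T)\,\phi(z_t)\,dt .$$

Integration by parts gives $va_2(z)=\phi(z)-\frac1T\int_0^T\phi(z_t)\,dt$, which is at most $-1$ on $\mathcal N\setminus O$. Hence $\min(va_1,va_2)\le-c_0$ on $\mathcal N$, for some $c_0>0$.

With $\lambda_i=\exp(-k\,va_i)$, the left side of (9) is at most $-c_0+1/k$, which is negative for large $k$. Finally multiply both $\lambda_i$ by one large constant, and add constants to the $a_i$. □

## 4. Nonconvergence theorems.

### 4.1. Attractors.

Let $v$ and $Z$ be as in Theorem A. By the converse Lyapunov theorem [19], the basin of $Z$ carries a smooth proper nonnegative function that vanishes exactly on $Z$ and has negative derivative along $v$ off $Z$. Truncating it gives a smooth $h:S\to[0,3]$ with

$$h^{-1}(0)=Z,\qquad vh\le0\text{ on }S,\qquad vh<0\text{ on }\{0<h<3\}.$$

For $z\ne0$ write $\hat z=z/|z|$ and $H(z)=h(\hat z)$. Fix $C_H\ge1$ with $|\nabla H(z)|\le C_H/|z|$ and $\|D^2H(z)\|\le C_H/|z|^2$.

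Apply Lemma 3 to $\mathcal N=\{h\le2\}$. Extend $a_i>0$ and $\lambda_i\ge1$ smoothly to $\mathbb R^m$ so that they depend only on $\hat z$ for $|z|\ge1/2$. Put

$$\psi_i(z,c)=a_i(z)-c+(\lambda_i(z)-1)\tanh\big(a_i(z)-c\big).$$

Then $\partial_c\psi_i\le-1$ and $\psi_i(z,a_i(z))=0$. There is a constant $C$ such that, for all $z$ and $c$,

$$|\nabla_z\psi_i|\le C,\qquad\|D_z^2\psi_i\|\le C,\qquad|\nabla_z\psi_i-\lambda_i\nabla a_i|\le C\,|c-a_i(z)|.\tag{10}$$

Set $\kappa=1+2C\max|v|$. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,3/2]$ and to $0$ on $[2,\infty)$. Define

$$F(z)=\varepsilon\big[\chi(|z|)\,|z|\,v(\hat z)-\kappa(z-\hat z)\big]\qquad(|z|\ge1/2),\tag{11}$$

and extend the bracket smoothly to $\mathbb R^m$ so that it vanishes at $0$. The map $F$ is globally Lipschitz. Fix $\varepsilon>0$ so small that its Lipschitz constant $L$ satisfies $C_HL\le1/4$. Note that $\varepsilon\kappa\le L\le 1/4$.

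Both best responses will be given by $f=\mathrm{id}+F$ on the relevant region. So we first study

$$\dot x=f(y)-x,\qquad\dot y=f(x)-y.\tag{12}$$

In the coordinates $s=(x+y)/2$, $d=(x-y)/2$ this becomes

$$\dot s=F(s)+e,\qquad\dot d=-2d+e',\qquad\text{with }|e|,|e'|\le L|d|.\tag{13}$$

For $j=1,2$ let $\Omega_j=\{(x,y):|s|-|d|\ge1,\ H(s)\le j\}$.

**Lemma 4.** *The set $\Lambda$ is an attractor of (12), carrying the flow of $\varepsilon v$. Every solution starting in $\Omega_1$ stays in $\Omega_2$ and converges to $\Lambda$.*

*Proof.* The diagonal is invariant and $F=\varepsilon v$ on $S$. While $|s|\ge1/2$, equations (11) and (13) give, almost everywhere,

$$\frac{d}{dt}|d|\le-\frac32|d|,\qquad
\Big|\frac d{dt}|s|+\varepsilon\kappa(|s|-1)\Big|\le\frac{|d|}4,\qquad
\frac d{dt}H(s)\le\varepsilon\chi(|s|)\,vh(\hat s)+\frac{|d|}{4|s|}.\tag{14}$$

Near $\Lambda$, the derivative of $H(s)+\big||s|-1\big|+|d|$ is thus at most

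$$\varepsilon\,vh(\hat s)-\varepsilon\kappa\big||s|-1\big|-\tfrac34|d|,$$

which is negative off $\Lambda$. So $\Lambda$ is an attractor.

By (14), $q=|s|-1-|d|$ satisfies $\dot q\ge-\varepsilon\kappa q$. Hence $q\ge0$ along any solution starting in $\Omega_1$. Then $\frac d{dt}|s|\ge-|s|/2$, so that $|d|/|s|\le e^{-t}$. The last inequality in (14) now shows that $H(s)\le5/4$, that $H(s)$ converges, and that $\int_0^\infty\chi(|s|)\,|vh(\hat s)|\,dt<\infty$. The first two give $d\to0$ and $|s|\to1$. Since $vh<0$ on $\{0<h<3\}$, the limit of $H(s)$ is $0$. □

*Proof of Theorem A, for (2).* **The strategy set.** Fix $z_0\in Z$. Translate $X$ so that $0$ is an interior point and the half space $\{x\cdot z_0>0\}$ contains a fraction greater than $\sqrt{1-\delta}$ of its volume. Dilate $X$ until it contains the ball of radius $3$ about $0$. Then stretch it by a factor $R\ge1$ in the direction $z_0$.

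For two points of the half space, the images satisfy $|s|-|d|\to\infty$ and $\hat s\to z_0$ as $R\to\infty$. So we can fix $R$ such that $\Omega=\Omega_1\cap(X\times X)$ has relative volume at least $1-\delta$.

If $|z|\le2$ then $|f(z)|\le3$, and if $|z|\ge2$ then $f(z)$ lies on the segment $[0,z]$. Thus $f(X)\subset X$, and $X\times X$ is forward invariant for (12).

Let $K$ be the projection of the compact symmetric set $\Omega_2\cap(X\times X)$ on either factor. On $\Omega_2$ we have $|x|\ge|s|-|d|\ge1$, and $|x|=1$ forces $x=\hat s$. Therefore

$$Z\subset K\subset\{|z|\ge1\},\qquad K\cap S\subset\mathcal N.\tag{15}$$

**The payoff.** For large $N$ the functions

$$\Psi_i(z,c)=\tfrac N2\big(|z|^2-1\big)+\psi_i(z,c)$$

are convex families with $\Psi_i(0,0)<0$. Let $r=|z|\ge1$. The levels satisfy

$$0\le A_i(z)-a_i(z)\le\tfrac N2(r^2-1),$$

so they are positive on $K$. The normals are $\ell_i(z)=Nz+e_i(z)$, where $e_i(z)=\nabla_z\psi_i(z,A_i(z))$ is orthogonal to $z$ and has norm at most $C$. For $r\le2$, (10) gives $|e_i-\lambda_i\nabla a_i|\le\frac32CN(r-1)$. With $g_i=\lambda_i\,va_i$, the choice of $\kappa$ yields

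$$\ell_i(z)\cdot F(z)=\varepsilon\big[-N\kappa r(r-1)+\chi(r)\,r\,e_i(z)\cdot v(\hat z)\big]\le\varepsilon\big[-N(r-1)+\chi(r)g_i(\hat z)\big].$$

The left side of (8), with $g=f$, equals

$$\ell_1(y)\cdot F(y)+\ell_2(x)\cdot F(x)+\big(\ell_1(y)-\ell_2(x)\big)\cdot\big(f(x)-f(y)\big).$$

Since $L\le1/4$, on $K\times K$ it is at most

$$-N\Big[\tfrac34|x-y|^2+\varepsilon(|x|-1)+\varepsilon(|y|-1)\Big]+\Big[3C|x-y|+\varepsilon\chi(|y|)g_1(\hat y)+\varepsilon\chi(|x|)g_2(\hat x)\Big].$$

Both brackets are continuous and independent of $N$. The first is nonnegative and vanishes only when $x=y\in K\cap S$. At those points the second is negative, by (9) and (15). By compactness, (8) holds with $K_1=K_2=K$ for large $N$.

Proposition 2 provides a regular game with saddle point $(0,0)$ and value $0$, in which both best responses equal $f$ near $K$ in $X$. Thus (2) coincides with (12) near $\Lambda$ and on $\Omega_2\cap(X\times X)$. Lemma 4 gives (i), and (ii) for the dynamics (2). On $\Lambda$ we have $A=a_1>0$ and $B=-a_2<0$. Replacing $U$ by $\tanh(kU)$ with $k$ large gives (iii) and leaves the best responses unchanged. □

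*Proof of the Corollary.* A rest point of (2) is a saddle point, so the condition is necessary. Conversely, embed the manifold in a sphere $S$ and extend its vector field smoothly to a field $\tilde v$ on $S$. Let $\rho$ be a smooth function that equals the squared distance to the manifold near it. There $\tilde v\rho\le C'\rho$ for some constant $C'$, and $|\nabla\rho|^2=4\rho$. So the manifold is an attractor of $v=\tilde v-k\nabla\rho$ for large $k$, and Theorem A applies. □

### 4.2. Payoffs.

In the concave–convex case the average realized payoff tends to the value [12, Proposition 6]. This also fails here.

**Proposition 5.** *In the game of Theorem A, consider a solution of (2) converging to $\Lambda$, and put $u(t)=U\big(\mathrm{BR}_1(y(t)),\mathrm{BR}_2(x(t))\big)$. Then $\bar u(t)=e^{-t}\int_0^te^{r}u(r)\,dr$ has no limit as $t\to\infty$.*

*Proof.* Suppose $\bar u\to c$. Its derivative $u-\bar u$ is uniformly continuous, hence tends to $0$. So $U(\alpha,\beta)=c$ on the limit set, which is a compact invariant subset of $\Lambda$.

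If $c\le0$, then $U(\alpha,\beta)<A(y)=U(\alpha,y)$ on this set. The envelope theorem and the convexity of $e^{kU(\alpha,\cdot)}$ give $\dot A=\nabla_yU(\alpha,y)\cdot(\beta-y)<0$ there. This is impossible at a point of the limit set where $A$ is minimal. If $c\ge0$, argue with $B$. □

### 4.3. Small dimensions.

*Proof of Theorem B.* For $m=n=1$, (2) is a planar Lipschitz system with one rest point. It has divergence $-2$, so it contracts area and has neither periodic orbits nor homoclinic loops. The Poincaré–Bendixson theorem gives convergence.

Now let $(m,n)=(1,2)$ and write $y=(\xi,\eta)$. For $M\ge 4$ and $\epsilon>0$ put

$$E=2e^{(1-c)/\epsilon^2}\cosh(M\eta/\epsilon),\qquad\psi=\xi-c+\epsilon\log(1+E).$$

The function $\psi$ is affine in $\xi$ and satisfies $\psi_{\eta\eta}>0$ and $\psi_c\le-1$. Hence

$$\Psi_1(y,c)=e^{\psi}-1,\qquad\Psi_2(x,c)=\sqrt{x^2+\epsilon^2}-c$$

are convex families. Their normals are $\ell_1(y)=(1,-f(y))$ and $\ell_2(x)=\sigma(x)$, where

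$$f(y)=-M\,\frac E{1+E}\,\tanh(M\eta/\epsilon)\ \text{ evaluated at }c=A_1(y),\qquad\sigma(x)=\frac x{\sqrt{x^2+\epsilon^2}} .$$

Put $g(x)=(x\sigma(x),\sigma(x))$, $K_1=[\frac12,3]\times[-1,1]$ and $K_2=[-3,3]$. We have $A_1>\xi$ and $A_2>0$. The left side of (8) equals $-\xi+\eta f(y)$, which is negative on $K_1$.

By a translation and a dilation we may assume $X\supset[-M,M]$ and $Y\supset[0,3]\times[-1,1]$. Proposition 2 then gives a regular game whose dynamics on $K_2\times K_1$ is

$$\dot x=f(\xi,\eta)-x,\qquad\dot\xi=x\sigma(x)-\xi,\qquad\dot\eta=\sigma(x)-\eta.\tag{16}$$

This system commutes with $J(x,\xi,\eta)=(-x,\xi,-\eta)$ and preserves $|\eta|\le1$.

Let $\epsilon\to0$ with $M$ fixed. The level $c$ solves $c-\xi=\epsilon\log(1+E)$. If $\xi>1$, then $c>\xi$ and so $E\to0$. If $\xi<1$ and $\eta\neq0$, then $E\to\infty$: either $c\le1$ and $E\ge2\cosh(M\eta/\epsilon)$, or $c>1$ and $\log(1+E)\ge(1-\xi)/\epsilon$. These limits are locally uniform. The limit system is

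$$\dot x=-M\,\mathrm{sign}(\eta)\,\mathbf 1_{\{\xi<1\}}-x,\qquad\dot\xi=|x|-\xi,\qquad\dot\eta=\mathrm{sign}(x)-\eta.\tag{17}$$

Follow (17) from a point $(x_0,1,\eta_0)$ of the rectangle $\Sigma=[1.9,2.5]\times\{1\}\times[-1,1]$. At first $x=x_0e^{-t}$ and $\xi=(1+x_0t)e^{-t}$. Since $1+x_0>e$, the variable $\xi$ returns to $1$ at a time $t_1>1$. At that time

$$x=x_1=\frac{x_0}{1+x_0t_1}\in\big(0,\tfrac57\big),\qquad\eta\ge1-\tfrac2e>\tfrac14 .$$

Next $\dot x=-M-x$. While $x\ge-3$, the variables $\xi$ and $\eta$ change by $O(1/M)$. As $M\to\infty$, the quantity $M(\xi-1)$, viewed as a function of $x$, converges uniformly in $C^1$ to $\int_x^{x_1}(|r|-1)\,dr$. This integral is negative between its simple zeros $x_1$ and $-x_2$, where

$$x_2=1+\sqrt{1+2x_1-x_1^2}\in[2,1+\sqrt2]\subset(1.9,2.5).$$

Fix $M$ large. Every solution of (17) from $\Sigma$ then reaches $J\Sigma$, with $x$ in a compact subinterval of $(-2.5,-1.9)$. On the way $|x|<3$ and $\frac12<\xi<3$.

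The fields (16) are bounded uniformly in $\epsilon$. Near these arcs they converge to (17), locally uniformly off the planes $\xi=1$ and $x=0$. Near each crossing of one of these planes the normal velocity is bounded away from zero, uniformly for small $\epsilon$. So the time spent in a thin layer around the planes is small, and the solutions of (16) converge uniformly to those of (17).

For small $\epsilon$, the passage from $\Sigma$ to $J\Sigma$ under (16) is therefore well defined, transversal and continuous, and takes place in $K_2\times K_1$. Composed with $J$ it maps $\Sigma$ into itself. Brouwer's theorem gives a fixed point, which by symmetry lies on a nonconstant periodic orbit.

For $m\ge1$ and $n\ge2$, add the squared norms of the extra coordinates to $\Psi_1$ and $\Psi_2$. Let $f$ and $g$ ignore these coordinates and have zero components in them, and keep $K_1,K_2$ in the original subspaces. Inequality (8) and the periodic orbit are unchanged. Exchanging the players covers the remaining cases. □

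### 4.4. A ratio game.

Convergence can also be destroyed by an explicit and arbitrarily small perturbation of a matrix game. The following payoff is linear in $x$ and linear-fractional in $y$, hence quasiconcave–quasiconvex. The return map method is the one used for Shapley's example [16].

**Proposition 6.** *Let $X=Y$ be the simplex of mixed strategies on three actions, let $1<b\le2$, and let*

$$U(x,y)=\frac{x_1y_1+x_2y_2+x_3y_3}{y_1+y_2+b\,y_3}.$$

*There is an open set of initial conditions, with the unique saddle point in its closure, from which the solution of (2) is unique and converges to a closed hexagon avoiding the saddle point.*

*Proof.* Put $(b_1,b_2,b_3)=(1,1,b)$, with indices modulo $3$. Player 1 chooses actions $i$ maximizing $y_i$, and player 2 chooses actions $j$ minimizing $x_j/b_j$. Thus $B(x)\le1/(2+b)\le A(y)$, with equalities only at $x=(1,1,b)/(2+b)$ and $y=(\frac13,\frac13,\frac13)$.

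Use the time $\tau=e^t$ and the variables $\xi_j=\tau x_j/b_j$ and $\eta_j=\tau y_j$. While $(i,j)$ is played, $\xi_i$ grows at rate $1/b_i$, $\eta_j$ grows at rate $1$, and the other variables are constant. Call a state *of type $k$* if $\eta_k=\eta_{k-1}$ and

$$p=\xi_{k+1}-\xi_k,\qquad q=\xi_{k+2}-\xi_{k+1},\qquad r=\eta_k-\eta_{k+1}$$

are positive. From such a state, $(k,k)$ is played for a time $b_kp$, and then $(k,k+1)$ for a time $r+b_kp$. At each tie the opponent has a unique best response, which breaks the tie at once. So the solution is unique. The resulting state has coordinates

$$(p',q',r')=(q,\ p-q+r/b_k,\ b_kp),$$

and is of type $k+1$ if $q'>0$.

Starting from type 1, the first two values of $q'$ are $p-q+r$ and $2q-r$. Three steps give the linear map

$$T=\begin{pmatrix}0&2&-1\\1&b^{-1}-3&2\\b&-b&b\end{pmatrix}.$$

Its characteristic polynomial $z^3+(3-b-b^{-1})z^2-z-1$ is negative at $1$ and positive at $2$, so it has a root $\rho\in(1,2)$. The other two roots have product $1/\rho$ and sum $-(\rho+1)/\rho^2$. They are therefore complex conjugate, of modulus $\rho^{-1/2}<1$.

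An eigenvector for $\rho$ satisfies $2q-r=\rho p$ and $p-q+r=\rho r/b$, whence $(2-\rho)p=(2\rho/b-1)r$. It can thus be taken positive, and then both intermediate values of $q'$ are positive too.

Consequently there is a $T$-invariant open cone around this eigenvector in which the six phases repeat forever. The normalized iterates $\rho^{-n}T^n(p,q,r)$ converge to a positive multiple of the eigenvector. The six durations in round $n$ are asymptotic to positive multiples of $\rho^n$, in fixed proportions. Hence $(x,y)$ converges to a closed hexagon. At each of its points some player has a unique best response, so it avoids the saddle point. The cone contains arbitrarily small vectors, and the corresponding solutions sweep out an open set. □

## 5. A convergent variant.

*Proof of Theorem C.* Single valued best responses are continuous. So (4) has the form $\dot z\in\Phi(z)-z$, where $\Phi$ is an upper semicontinuous correspondence from $X\times Y$ to itself with nonempty compact convex values. Solutions exist for all positive times, and they form a compact set for locally uniform convergence [3].

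Put $\Delta=U(\alpha,\beta)-U(x,y)$. We claim that

$$V(x,y)>0\ \text{ and }\ \Delta\le0\quad\Longrightarrow\quad U(\alpha,\beta)<A(y).\tag{18}$$

Indeed, $\Delta\le0$ gives $U(\alpha,\beta)\le U(x,y)\le A(y)$. Equality throughout would force $x=\alpha$. Then $A(y)=U(x,\beta)=B(x)$, contrary to $V>0$.

Consider a solution and a time $t_0$ at which $V>0$. If $\Delta>0$, then $y$ and $\alpha$ are constant near $t_0$. Otherwise (18) and continuity give an interval $I$ around $t_0$ with

$$U(\alpha(t),\beta(r))<A(y(t))\qquad(r,t\in I).$$

For $t'<t$ in $I$, the point $y(t)$ lies in the convex hull of $y(t')$ and $\beta([t',t])$. Since $U(\alpha(t),\cdot)$ is quasiconvex and takes the value $A(y(t))$ at $y(t)$, it follows that

$$A(y(t))\le U(\alpha(t),y(t'))\le A(y(t')).$$

Equality of the outer terms forces $\alpha(t)=\alpha(t')$.

So on any interval where $V>0$, the function $A$ is nonincreasing, and it is constant only if $\alpha$ is constant. Symmetrically $B$ is nondecreasing, and it is constant only if $\beta$ is constant. In particular $V$ cannot leave $0$, and where $V=0$ both $A$ and $B$ equal the value. This proves the monotonicity for all times.

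Suppose $V$ does not tend to $0$ uniformly. By monotonicity and compactness, some solution has $V$ bounded away from $0$. A limit of its time shifts is a solution with $A\equiv\bar a>\bar b\equiv B$. On it $\alpha$ and $\beta$ are constant. At least one of $\int_0^\infty\lambda\,dt$ and $\int_0^\infty(1-\lambda)\,dt$ is infinite, and by symmetry we may assume the first. Then $x(t)\to\alpha$, so

$$U(\alpha,\beta)=\lim U(x(t),\beta)=\bar b,\qquad\lim U(x(t),y(t))=\lim U(\alpha,y(t))=\bar a .$$

Eventually $\Delta<0$ and $\lambda=0$, a contradiction.

Hence $V\to0$ uniformly and a saddle point exists. Saddle points form a product set and best responses are unique, so there is only one. It attracts uniformly, by compactness of $X\times Y$. □

## 6. Discrete time.

### 6.1. Fictitious play.

The following completes the proof of Theorem A. The notation is that of Section 4.1.

**Proposition 7.** *In the game of Theorem A, every solution of (3) starting in $\Omega$ converges to $\Lambda$.*

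*Proof.* Consider the Euler scheme for (12) with steps $\gamma=\frac12,\frac13,\dots$, started in $\Omega$. It stays in $X\times X$. We show that it stays in $\Omega_2$, so that it coincides with (3), and that it converges to $\Lambda$. By (13), one step reads

$$s^+=s+\gamma(F(s)+e),\qquad d^+=(1-2\gamma)d+\gamma e' .$$

Suppose $|s|-1\ge|d|$. Then

$$|d^+|\le(1-\tfrac32\gamma)|d|,\qquad|s^+-s|\le2\gamma L|s|\le\tfrac\gamma2|s|.$$

Using $|s^+|\ge\hat s\cdot s^+$ and $\varepsilon\kappa\le L$, we get

$$|s^+|-1\ge(1-\gamma L)(|s|-1)-\gamma L|d|\ge(1-\tfrac\gamma2)|d|\ge|d^+|.$$

So the inequality $|s|-1\ge|d|$ persists. The ratio $\theta=|d|/|s|\le1$ satisfies $\theta^+\le(1-\gamma)\theta$, and hence $\sum\gamma\theta\le1$ along the sequence.

All points of the segment $[s,s^+]$ have norm at least $\frac34|s|$. Taylor's formula and $C_HL\le\frac14$ give

$$H(s^+)\le H(s)+\gamma\varepsilon\chi(|s|)\,vh(\hat s)+\tfrac14\gamma\theta+\tfrac14\gamma^2 .$$

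Since $\sum\gamma^2\le1$, we have $H(s)\le3/2$ at all times, and the sequence stays in $\Omega_2$. Moreover $H(s)$ converges and $\sum\gamma\,\chi(|s|)\,|vh(\hat s)|<\infty$.

Finally $d\to0$, and

$$0\le|s^+|-1\le(1-\gamma\varepsilon\kappa)(|s|-1)+\gamma L|d|+2\gamma^2L^2|s| .$$

As $s$ is bounded, $\gamma\to0$ and $\sum\gamma=\infty$, this gives $|s|\to1$. Therefore $\liminf|vh(\hat s)|=0$, and the limit of $H(s)$ is $0$. □

### 6.2. The modified procedure.

**Proposition 8.** *Under the assumptions of Theorem C, let $\gamma_k\in[0,1]$ decrease to $0$ with $\sum\gamma_k=\infty$. Put $\alpha_k=\mathrm{BR}_1(y_k)$, $\beta_k=\mathrm{BR}_2(x_k)$ and*

$$(x_{k+1},y_{k+1})=\begin{cases}\big(x_k+\gamma_{k+1}(\alpha_k-x_k),\ y_k\big)&\text{if }U(\alpha_k,\beta_k)\ge U(x_k,y_k),\\ \big(x_k,\ y_k+\gamma_{k+1}(\beta_k-y_k)\big)&\text{otherwise.}\end{cases}$$

*Then $(x_k,y_k)$ converges to the saddle point, uniformly in the initial condition.*

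*Proof.* We use [12, Proposition 7]. Let $\Phi$ be an upper semicontinuous correspondence with nonempty compact convex values from a compact convex subset of a Euclidean space to itself. That result states that a uniform global attractor of $\dot z\in\Phi(z)-z$ also attracts, uniformly, all sequences with $z_{k+1}\in(1-\gamma_{k+1})z_k+\gamma_{k+1}\Phi(z_k)$. Our recursion has this form for the correspondence $\Phi$ of Section 5, so Theorem C gives the conclusion. □

In particular this procedure converges to the saddle point in all the games of Theorems A and B.
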